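# An eigenvalue floor for the entropy-like proximal algorithm and the exponential multiplier method on symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what happens to the entropy-like proximal algorithm of Chen and Pan when the small eigenvalues of each iterate are raised to a vanishing floor before the next step. We give a rule for the floor whose total size can be made arbitrarily small. If the proximal parameters are bounded away from zero, the whole sequence then converges for every closed proper convex function that has a minimizer on the cone and is finite at an interior point. For a fixed parameter $\mu$ and suitable floor levels, strict complementarity and quadratic growth give an error of $\exp(-\Omega(\sqrt k))$. At a unique boundary solution that also satisfies nondegeneracy and second-order conditions, a tuned floor gives an error of at most $\exp(-(1-o(1))\sqrt{2\gamma\mu k})$, where $\gamma$ is the least positive eigenvalue of the dual slack. This exponent is optimal in the worst case. On a $2\times2$ example, no monotone modification of the eigenvalues does better, and the original algorithm has error at least a constant times $1/k$. The convergence results also apply to the exponential multiplier method with a fixed penalty.

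**Key words.** Symmetric cone programming, entropy-like distance, exponential multiplier method, safeguarding, rate of convergence.

## 1 Introduction

Linear, second-order cone and semidefinite programs are all posed over the cone of squares $\mathcal K$ of a Euclidean Jordan algebra $\mathbb V$. We consider the problem
$$\min\{f(x):\ x\in\mathcal K\},\tag{1}$$
where $f:\mathbb V\to(-\infty,+\infty]$ is closed, proper and convex. Extending work of Doljansky and Teboulle [7] on matrices, Chen and Pan [5] studied the iteration
$$x^k=\operatorname*{argmin}_{x\in\mathcal K}\{f(x)+\mu_k^{-1}H(x,x^{k-1})\},\qquad H(x,y)=\operatorname{tr}(x\circ\ln x-x\circ\ln y+y-x).\tag{2}$$
They proved an $O(1/\sum_{j\le k}\mu_j)$ estimate for the objective values and the optimality of accumulation points. They also derived an exponential multiplier method, whose augmented Lagrangian is smooth.

Two properties of (2) on the nonnegative orthant are missing from this theory. The first is convergence of the whole sequence. The usual proof breaks down because $x^k\to z$ need not imply $H(z,x^k)\to0$; see [7, 16]. Convergence is known for linear semidefinite programs [9], and a recent framework [4] treats separable kernels. The second is speed at a fixed parameter. On linear programs the method converges linearly [18]; see [2] for related results on polyhedra. On other symmetric cones the error can be of order at least $1/k$, even for nondegenerate problems (Proposition 6.2).

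The small eigenvalues of the iterates in (2) can decay exponentially, so it is natural to keep them above some threshold. Our question is what such a floor does to the method. It moves the iterate away from a boundary solution, and one expects it to cost accuracy. We show that it can instead supply both convergence and speed.

The mechanism is visible for $2\times2$ matrices. A bounded change in $\ln x$ turns the eigenvectors of $x$ by an amount inversely proportional to $\ln(\lambda_1(x)/\lambda_2(x))$. When this logarithm grows linearly, the eigenvectors almost stop moving. A floor slows its growth.

Our results are as follows. We assume throughout that (1) has a solution and that $f$ is finite at an interior point of $\mathcal K$.

- With the floor of Algorithm 3.1 and $\inf_k\mu_k>0$, the whole sequence converges to a solution (Proposition 4.1).
- For $\mu_k\equiv\mu$ and the floor levels (9), strict complementarity and quadratic growth give accuracy $\varepsilon$ in $O(\ln^2(1/\varepsilon))$ steps (Proposition 4.2). For polyhedral $f$, strict complementarity alone suffices.
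- Under the additional regularity assumption (B3), the best choice of levels gives an error of at most $\exp(-(1-o(1))\sqrt{2\gamma\mu k})$ (Proposition 4.3).
- On an example satisfying all these assumptions, every monotone modification of the eigenvalues leaves an error of at least a constant times $\exp(-\sqrt{2\gamma\mu k})$ at every step (Proposition 5.1).

Floors themselves are an old device. They are used to track moving targets in online learning [12], and bounds on multipliers are a standard safeguard [3]. The closest work we know is that of Garber and Kaplan [11]. They replace the small eigenvalues in the matrix exponentiated gradient method by a common value to save computation, and retain a local $O(1/k)$ rate under strict complementarity. Analyses of inexact Bregman methods, such as [19], likewise show that errors preserve the guarantees of the exact method. We know of no earlier result in which a floor improves the order of convergence of (2). The quadratic augmented Lagrangian method has a linear rate under quadratic growth [6], but its subproblems are not twice differentiable in general. Here the subproblems of [5] are kept.

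Section 2 collects facts on Jordan algebras. Section 3 states the algorithm, and Section 4 proves its convergence and rates. Section 5 gives the lower bound. Section 6 treats the multiplier method, and Section 7 concludes.

## 2 Preliminaries on Euclidean Jordan algebras

We refer to [8] and [5, Section 2] for background. The algebra $\mathbb V$ has rank $r$, unit $e$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. The operator $\mathcal L(x):y\mapsto x\circ y$ is symmetric, and $\|x\circ y\|\le\|x\|\|y\|$. We write $x\preceq y$ if $y-x\in\mathcal K$.

Every $x$ has a spectral decomposition $x=\sum_i\lambda_i(x)c_i$ in a Jordan frame, with $\lambda_1(x)\ge\dots\ge\lambda_r(x)$. For a scalar function $\phi$ we put $\phi(x)=\sum_i\phi(\lambda_i(x))c_i$. The min-max theorem [13], applied to the simple summands, shows that $x\preceq y$ implies $\lambda_i(x)\le\lambda_i(y)$ for all $i$.

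Let $d(a,b)=a\ln(a/b)-a+b$ for $a\ge0$ and $b>0$. Then
$$(\sqrt a-\sqrt b)^2\le d(a,b)\le (a-b)^2/b.\tag{3}$$
By [5, Lemma 3.1 and Proposition 3.1(d)],
$$\langle x,y\rangle\le\sum_i\lambda_i(x)\lambda_i(y),\qquad H(z,x)\ge\sum_i d(\lambda_i(z),\lambda_i(x)),\tag{4}$$
the latter for $z\in\mathcal K$ and $x\in\operatorname{int}\mathcal K$.

If $q$ is an idempotent, the eigenvalues of $\mathcal L(q)$ lie in $\{0,\frac12,1\}$. We denote the eigenspaces by $\mathbb V(q,\cdot)$. The space $\mathbb V(q,0)$ is a subalgebra with unit $e-q$.

**Lemma 2.1** *Let $x=\sum_i\xi_ic_i$ and $z=\sum_j\zeta_jc_j'$ be spectral decompositions of elements of $\mathcal K$, and put $\pi_{ij}=\langle c_i,c_j'\rangle$.*

**(a)** *For every $\phi$, $\ \|\phi(x)-\phi(z)\|^2=\sum_{i,j}\pi_{ij}(\phi(\xi_i)-\phi(\zeta_j))^2$.*

**(b)** *If $x\in\operatorname{int}\mathcal K$, then $H(z,x)=\sum_{i,j}\pi_{ij}\,d(\zeta_j,\xi_i)\ge\|z^{1/2}-x^{1/2}\|^2$.*

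**(c)** *For every idempotent $q$, $\ \operatorname{dist}(x,\mathbb V(q,0))^2\le2\lambda_1(x)\langle x,q\rangle$.*

**Proof.** The matrix $(\pi_{ij})$ is nonnegative, and its row and column sums are one. Expanding the inner products gives the identities in (a) and (b). The inequality in (b) follows from (3) and (a). For (c), the nonzero eigenvalues of $\mathcal L(q)$ are at least $\frac12$. Hence the squared distance is at most $2\langle x,q\circ x\rangle=2\langle x^2,q\rangle\le2\lambda_1(x)\langle x,q\rangle$. $\square$

For matrices, the double sum in (b) is the device of Nussbaum and Szkoła [15].

## 3 An entropy-like proximal algorithm with a floor

Let $f_*$ be the optimal value and $\mathcal X^*$ the solution set of (1). Our standing assumptions are:

**(A1)** $\mathcal X^*\ne\emptyset$.

**(A2)** $\operatorname{dom}f\cap\operatorname{int}\mathcal K\neq\emptyset$.

Fix *levels* $1>\delta_1>\delta_2>\cdots>0$ with $\sum_n\delta_n<\infty$. Each eigenvalue has a counter that points to a level. When the eigenvalue falls to the next level, a floor is placed at the current one and the counter advances.

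**Algorithm 3.1** *Choose $\hat x^0=x^0\in\operatorname{int}\mathcal K$ and put $n_i(0)=1$ for $i=1,\dots,r$. For $k=1,2,\dots$, compute*
$$x^k=\operatorname*{argmin}_{x\in\mathcal K}\{f(x)+\mu_k^{-1}H(x,\hat x^{k-1})\}=\sum_i\lambda_i(x^k)c_i^k.\tag{5}$$
*Call the index $i$ active if $\lambda_i(x^k)\le\delta_{n_i(k-1)+1}$. Let $\epsilon_k$ be the largest $\delta_{n_i(k-1)}$ over the active indices, or $0$ if there is none. Put*
$$\hat x^k=\sum_i\max\{\lambda_i(x^k),\epsilon_k\}\,c_i^k .$$
*Set $n_i(k)=n_i(k-1)+1$ for active $i$, and leave the other counters unchanged.*

By [5, Proposition 4.1], $x^k$ is well defined and lies in $\operatorname{int}\mathcal K$, and
$$g^k:=\mu_k^{-1}(\ln\hat x^{k-1}-\ln x^k)\in\partial f(x^k).\tag{6}$$
We write $\Delta_k=f(x^k)-f_*$ and $R^k=\ln\hat x^k-\ln x^k\succeq0$.

**Lemma 3.1** *The following hold for all $k\geq1$.*

**(a)** *$n_1(k)\le\dots\le n_r(k)\le k+1$ and $\lambda_r(\hat x^k)\ge\delta_{k+1}$. Moreover, $\sum_j\epsilon_j\le r\sum_n\delta_n$.*

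**(b)** *For every $z\in\mathcal X^*$,*
$$H(z,x^k)\le H(z,\hat x^{k-1})-H(x^k,\hat x^{k-1})-\mu_k\Delta_k,\tag{7}$$
$$H(z,\hat x^k)\le H(z,x^k)-\langle z,R^k\rangle+r\epsilon_k.\tag{8}$$

**Proof.** (a) If two neighbouring counters are equal and $i$ is active, then so is $i+1$. This preserves their order. Whether or not $r$ is active, $\lambda_r(\hat x^k)\ge\delta_{n_r(k-1)+1}\ge\delta_{k+1}$. Each index uses each level at most once, which bounds the sum.

(b) By the definition of $H$ and (6),
$$H(z,\hat x^{k-1})-H(z,x^k)-H(x^k,\hat x^{k-1})=\mu_k\langle g^k,x^k-z\rangle\ge\mu_k\Delta_k.$$
Also $H(z,\hat x^k)-H(z,x^k)=-\langle z,R^k\rangle+\operatorname{tr}(\hat x^k-x^k)$, and the trace is at most $r\epsilon_k$. $\square$

In particular, $\sum_k\mu_k\Delta_k\le H(z,x^0)+r^2\sum_n\delta_n$. Thus the global estimate of [5] survives for the best iterate and for the weighted average, with an arbitrarily small change in its constant.

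Fix $\bar z$ in the relative interior of $\mathcal X^*$. Let $p$ be its rank and $q^*$ its spectral idempotent for the eigenvalue $0$, with $q^*=0$ if $p=r$. Put
$$\mathbb V_0=\mathbb V(q^*,0),\qquad\mathbb V_1=\mathbb V(q^*,1),\qquad q^k=\sum_{i>p}c_i^k.$$
Every solution $z$ satisfies $z\preceq t\bar z$ for some $t>0$. Hence $\mathcal X^*\subset\mathbb V_0$, and $p$ is the largest rank of a solution.

**Lemma 3.2** *Suppose that $\inf_k\mu_k>0$.*

**(a)** *The sequence $\{x^k\}$ is bounded, and its accumulation points are solutions. Moreover, $\Delta_k\to0$, $H(x^k,\hat x^{k-1})\to0$ and $\sum_k\langle\bar z,R^k\rangle<\infty$.*

**(b)** *There is $\beta>0$ with $\lambda_i(x^k)\ge\beta$ for all $k$ and all $i\le p$. For $i>p$, $\lambda_i(x^k)\to0$.*

**(c)** *The index $i$ is active infinitely often if and only if $i>p$.*

**Proof.** Sum (7) and (8) with $z=\bar z$. This shows that $H(\bar z,x^k)$ is bounded and that the three subtracted terms are summable. Part (a) follows from Lemma 2.1(b) and the lower semicontinuity of $f$.

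By (4), $d(\lambda_i(\bar z),\lambda_i(x^k))$ is bounded, which gives the first claim of (b). The second holds because accumulation points have rank at most $p$. Part (c) follows from (b) and $\delta_n\downarrow0$. $\square$

## 4 Convergence analysis of the algorithm

We begin with the convergence of the whole sequence. It needs no further assumption on $f$.

**Proposition 4.1** *Assume (A1), (A2) and $\inf_k\mu_k>0$. Then the sequence generated by Algorithm 3.1 converges to a solution $x^\infty$ of rank $p$, and $H(x^\infty,x^k)\to0$.*

**Proof.** Put $\Lambda^k=-\sum_{i>p}\ln\lambda_i(x^k)\,c_i^k$, which lies in $\mathcal K$ for large $k$. We claim that $\liminf_k\langle\bar z,\Lambda^k\rangle=0$. This is trivial if $p=r$, so let $p<r$.

Write $\ell_n=\ln(1/\delta_n)$, and let $k_n$ be the $n$-th step at which $p+1$ is active. At that step the floor is at least $\delta_n$, and each eigenvalue $\xi$ of index $i>p$ is at most $\delta_{n+1}$. Therefore
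$$\ln(\epsilon_{k_n}/\xi)\ge\ln(1/\xi)-\ell_n\ge(1-\ell_n/\ell_{n+1})\ln(1/\xi).$$
This gives $R^{k_n}\succeq(1-\ell_n/\ell_{n+1})\Lambda^{k_n}$. The series $\sum_n(1-\ell_n/\ell_{n+1})$ diverges, because $\prod_n\ell_n/\ell_{n+1}=0$. Since $\sum_k\langle\bar z,R^k\rangle<\infty$, the claim follows.

Choose a subsequence along which $\langle\bar z,\Lambda^k\rangle\to0$ and $x^k\to x^\infty\in\mathcal X^*$. As $x^\infty\preceq t\bar z$ for some $t$, also $\langle x^\infty,\Lambda^k\rangle\to0$. Let $\phi$ be continuous, zero on $[0,\beta/2]$ and equal to $\ln$ on $[\beta,\infty)$. For large $k$ we have $\ln x^k=\phi(x^k)-\Lambda^k$. Hence, along the subsequence,
$$H(x^\infty,x^k)=\langle x^\infty,\phi(x^\infty)-\phi(x^k)\rangle+\langle x^\infty,\Lambda^k\rangle+\operatorname{tr}(x^k-x^\infty)\to0.$$
By (7) and (8), $H(x^\infty,x^j)\le H(x^\infty,x^k)+r\sum_{l\ge k}\epsilon_l$ for all $j>k$. Thus $H(x^\infty,x^j)\to0$, and $x^j\to x^\infty$ by Lemma 2.1(b). The rank is $p$ by Lemma 3.2(b). $\square$

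For the rates we take
$$\mu_k\equiv\mu>0,\qquad\delta_n=\delta\exp(-\alpha\sqrt{\mu n}),\qquad 0<\delta\le1,\quad\alpha>0.\tag{9}$$
We use the following assumptions.

**(B1)** (Strict complementarity.) There are $\gamma>0$ and $s\succeq\gamma q^*$ such that
$$F(x):=f(x)-f_*-\langle s,x\rangle\ge0\quad\text{for all }x\in\mathbb V.$$

**(B2)** (Quadratic growth.) Near each solution of rank $p$ there is a constant $C$ such that $\operatorname{dist}(x,\mathcal X^*)^2\le C(f(x)-f_*)$ for $x\in\mathcal K$.

**(B3)** (Second-order condition and nondegeneracy.) We have $\mathcal X^*=\{x^*\}$ and $p<r$. There is a constant $C$ such that, for all $x\in\mathcal K$ near $x^*$ and all $g\in\partial f(x)$,
$$\operatorname{dist}(x,\mathcal X^*)^2\le C\big(F(x)+\operatorname{dist}(x,\mathbb V_0)^2\big),\tag{10}$$
$$\|g-s\|\le C\big(\|(e-q^*)\circ g\|+\|x-x^*\|\big).\tag{11}$$

Under (B1) we have $\langle s,\bar z\rangle=0$. Hence $s\in\mathbb V_1$, and $s$ is a subgradient of $f$ at every solution. When $p<r$, one may take for $\gamma$ the least positive eigenvalue of $s$. By (4) and (B1),
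$$\sum_{i>p}\lambda_i(x)\le\langle x,q^*\rangle\le\gamma^{-1}(f(x)-f_*)\qquad(x\in\mathcal K).\tag{12}$$

The next lemma verifies the assumptions in the main cases. For semidefinite programs, the error bound in (b) goes back to Sturm [17].

**Lemma 4.1** *Assume (B1).*

**(a)** *If (10) holds for $x\in\mathcal K$ near each solution of rank $p$, then (B2) holds.*

**(b)** *If $f$ is polyhedral, then (10) holds near each solution of rank $p$, and so (B2) holds.*

**(c)** *Let $\mathcal X^*=\{x^*\}$ and $p<r$. Then (B3) holds if $f$ is polyhedral and the subspace parallel to $\partial f(x^*)$ meets $\mathbb V_1$ only at $0$. It also holds if $f$ is strongly convex with a Lipschitz gradient.*

**Proof.** (a) Use $F\le f-f_*$ on $\mathcal K$, Lemma 2.1(c) and (12).

(b) The set $\Pi=\{x\in\mathbb V_0:F(x)\le0\}$ is a polyhedron, and $\mathcal X^*=\Pi\cap\mathcal K$. A solution of rank $p$ is interior to $\mathcal K\cap\mathbb V_0$ relative to $\mathbb V_0$. Near such a point, $\operatorname{dist}(x,\mathcal X^*)=\operatorname{dist}(x,\Pi)$. Hoffman's bound [14] gives $\operatorname{dist}(x,\Pi)\le C(F(x)+\operatorname{dist}(x,\mathbb V_0))$. This implies (10) if $F(x)\le1$, and otherwise (10) is trivial.

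(c) For polyhedral $f$ we have $\partial f(x)\subset\partial f(x^*)$ near $x^*$, so $g-s$ lies in the stated subspace. The operator $\mathcal L(e-q^*)$ has kernel $\mathbb V_1$. It is therefore injective on that subspace and annihilates $s$, which gives (11). In the smooth case $s=\nabla f(x^*)$, and both inequalities are immediate. $\square$

From now on, $C$ denotes positive constants that do not depend on $k$. The next lemma bounds the relative entropy by second-order quantities, at the price of the logarithm of the floor. Bounds of this type are known in quantum state estimation [10].

**Lemma 4.2** *Let $\inf_k\mu_k>0$, and let $M$ bound the eigenvalues of all $\hat x^k$. For large $k$ and all $z$ with $0\preceq z\preceq Me$,*
$$H(z,\hat x^k)\le\beta^{-1}\|x^k-z\|^2+\ln\frac{M}{\lambda_r(\hat x^k)}\,\langle z,q^k\rangle+\langle\hat x^k,q^k\rangle .$$

**Proof.** Apply Lemma 2.1(b) to $z$ and $\hat x^k$. For large $k$ the floor does not change the first $p$ eigenvalues. By (3) and Lemma 2.1(a), the terms with $i\le p$ sum to at most $\beta^{-1}\|x^k-z\|^2$. For $i>p$, use $d(\zeta,\xi)\le\zeta\ln(M/\lambda_r(\hat x^k))+\xi$. $\square$

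**Proposition 4.2** *Assume (A1), (A2), (B1), (B2) and (9). Then there is $\rho>0$ such that*
$$\|x^k-x^\infty\|+\Delta_k+\epsilon_k\le C\exp(-\rho\sqrt k).$$

**Proof.** Let $k$ be large, so that no index $i\le p$ is active and (B2) applies to $x^k$. Define
$$V_k=\min_{z\in\mathcal X^*}H(z,\hat x^k),\qquad T_k=\sum_{i>p}\ \sum_{n\ge n_i(k)}\delta_n,\qquad W_k=V_k+2rT_k,$$
and put $D_k=\mu\Delta_k+r(T_{k-1}-T_k)$. The difference $T_{k-1}-T_k$ is the sum of $\delta_{n_i(k-1)}$ over the active indices, so it is at least $\epsilon_k$. By (7) and (8),
$$W_k\le W_{k-1}-D_k.\tag{13}$$

We next show that $W_k\le C\sqrt k\,D_k$. Let $z$ be the solution nearest to $x^k$. Then $z\preceq C(e-q^*)$. Since $q^k$ and $q^*$ have the same trace and $x^k\succeq\beta(e-q^k)$, inequality (12) gives
$$\langle z,q^k\rangle\le C\langle e-q^*,q^k\rangle=C\langle q^*,e-q^k\rangle\le C\beta^{-1}\langle q^*,x^k\rangle\le C'\Delta_k.$$
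Also $\langle\hat x^k,q^k\rangle\le\gamma^{-1}\Delta_k+r\epsilon_k$ by (12). Lemmas 4.2 and 3.1(a), together with (B2), yield
$$V_k\le C\sqrt k\,\Delta_k+r\epsilon_k.$$

If $i>p$ is not active, then
$$\delta_{n_i(k-1)}\le C\delta_{n_i(k-1)+1}\le C\lambda_i(x^k)\le C'\Delta_k.$$
Hence $\sum_{i>p}\delta_{n_i(k-1)}\le CD_k$. Since $\sum_{n\ge m}\delta_n\le C\sqrt m\,\delta_m$, we get $T_k\le T_{k-1}\le C\sqrt k\,D_k$. This proves the bound on $W_k$.

Now (13) gives $(1+1/(C\sqrt k))W_k\le W_{k-1}$. Thus $W_k\le C\exp(-2\rho\sqrt k)$ for some $\rho>0$. The bounds on $\Delta_k$ and $\epsilon_k$ follow from $D_k\le W_{k-1}$.

Finally, let $z$ attain $V_k$. By (7) and (8), $H(z,x^j)\le V_k+rT_k\le W_k$ for all $j>k$. Lemma 2.1(b) then gives $\|(x^{k+1})^{1/2}-(x^\infty)^{1/2}\|\le2\sqrt{W_k}$. Squaring is Lipschitz on bounded sets, which completes the proof. $\square$

This argument discards the gain $\langle z,R^k\rangle$ in (8), and it charges each floor at first order. Under (B3) we can keep the gain and charge the floor only at second order. This gives the optimal constant.

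**Proposition 4.3** *Assume (A1), (A2), (B1), (B3) and (9). Then, for every $0<\rho<\min\{\alpha,2\gamma/\alpha\}$,*
$$\|x^k-x^*\|+\|g^k-s\|=O\big(\exp(-\rho\sqrt{\mu k})\big).$$
*In particular, for $\alpha=\sqrt{2\gamma}$ both errors are at most $\exp(-(1-o(1))\sqrt{2\gamma\mu k})$.*

**Proof.** Proposition 4.2 applies by Lemma 4.1(a). Throughout, $k$ is large. Put
$$E_k=\|x^k-x^*\|,\quad\check x^k=\sum_{i\le p}\lambda_i(x^k)c_i^k,\quad h^k=q^k-q^*,\quad w_k=\langle x^*,q^k\rangle.$$
There is a Lipschitz function $\phi$ with $q^k=\phi(x^k)$ and $q^*=\phi(x^*)$. Hence $\|h^k\|\le CE_k$ by Lemma 2.1(a).

*Step 1: the subgradients converge.* Let $\xi_i$ and $\eta_j$ be the eigenvalues of $x^k$ and $\hat x^{k-1}$, and let $\pi_{ij}$ be as in Lemma 2.1. The eigenvalues of $\mathcal L(e-q^k)$ lie in $[0,1]$. Therefore (6) gives
$$\mu^2\|(e-q^k)\circ g^k\|^2\le\mu^2\langle e-q^k,(g^k)^2\rangle=\sum_{i\le p}\sum_j\pi_{ij}(\ln\xi_i-\ln\eta_j)^2.$$
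In this sum $\beta\le\xi_i\le C$ and $\delta_k\le\eta_j\le C$, so $|\ln\xi_i-\ln\eta_j|\le C\sqrt k\,|\xi_i-\eta_j|$. Consequently
$$\|(e-q^*)\circ g^k\|\le C\sqrt k\,\|x^k-\hat x^{k-1}\|+\|h^k\|\big(\|s\|+\|g^k-s\|\big).$$
Insert this in (11). Since $h^k\to0$, the term containing $\|g^k-s\|$ can be absorbed on the left, and
$$\|g^k-s\|\le C\sqrt k\,(E_k+E_{k-1}+\epsilon_{k-1}).\tag{14}$$
By Proposition 4.2, $g^k\to s$.

*Step 2: the floor is eventually used at every step.* We have $g^k-\gamma q^{k-1}\to s-\gamma q^*\succeq0$. Hence
$$\ln x^k\preceq\ln\hat x^{k-1}-\mu\gamma q^{k-1}+o(1)e.$$
Monotonicity of eigenvalues gives
$$\lambda_{p+1}(x^k)\le\lambda_{p+1}(\hat x^{k-1})\exp(-\mu\gamma+o(1)).\tag{15}$$

Suppose that $p+1$ is active at step $k-1$, with level $\delta_n$. The counters are ordered, so $\lambda_{p+1}(\hat x^{k-1})=\epsilon_{k-1}=\delta_n$. For large $n$, (15) gives $\lambda_{p+1}(x^k)\le\delta_{n+2}$, so $p+1$ is active again.

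By Lemma 3.2(c), the index $p+1$ is therefore active at all large steps, and $\epsilon_k=\delta_{k-k_0}$ for a fixed $k_0$. In particular, $\epsilon_k/\epsilon_{k-1}\to1$ and $L_k:=\ln(1/\epsilon_k)\sim\alpha\sqrt{\mu k}$. Using (15) once more,
$$\hat x^k=\check x^k+\epsilon_kq^k,\qquad\|x^k-\check x^k\|\le C\epsilon_k,\qquad R^k\succeq(\mu\gamma-o(1))q^k.\tag{16}$$

*Step 3: the misalignment of the frames.* We have $(h^k)^2=q^k+q^*-2q^k\circ q^*$, and $x^*\circ q^*=\check x^k\circ q^k=0$. It follows that
$$\langle x^*,(h^k)^2\rangle=w_k,\qquad\langle\check x^k,(h^k)^2\rangle=\langle\check x^k,q^*\rangle,\qquad\operatorname{tr}\big((h^k)^2\big)=2\langle e-q^*,q^k\rangle\le Cw_k.$$
Since $\check x^k\to x^*$, we obtain
$$\langle\check x^k,q^*\rangle=(1+o(1))w_k.\tag{17}$$
Lemma 2.1(c), applied to $\check x^k$, and (16) give $\operatorname{dist}(x^k,\mathbb V_0)^2\le C(w_k+\epsilon_k^2)$. By (10),
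$$E_k^2\le C\big(F(x^k)+w_k+\epsilon_k^2\big).\tag{18}$$

*Step 4: a corrected distance.* Define $U_k=H(x^*,\hat x^k)-(r-p)\epsilon_k$. Lemma 4.2, (16) and (18) give
$$U_k\le(L_k+C)w_k+CF(x^k)+C\epsilon_k^2.\tag{19}$$
Every eigenvalue $\zeta$ of $x^*$ satisfies $d(\zeta,\epsilon_k)-\epsilon_k\ge\zeta$ for large $k$. The double sum in Lemma 2.1(b) and (3) therefore give $U_k\ge\|(\check x^k)^{1/2}-(x^*)^{1/2}\|^2$. Thus
$$U_k\ge0,\qquad E_k^2\le C(U_k+\epsilon_k^2).\tag{20}$$

*Step 5: the recursion.* By (6) and (16),
$$U_k-U_{k-1}=\mu\langle x^*,g^k\rangle-\langle x^*,R^k\rangle+\operatorname{tr}(\check x^k-\check x^{k-1}).$$
The element $\check x^k$ has $r-p$ zero eigenvalues. Hence (4) gives $H(\check x^k,\hat x^{k-1})\ge(r-p)\epsilon_{k-1}$. Written out, this says that $\operatorname{tr}(\check x^k-\check x^{k-1})\le-\mu\langle\check x^k,g^k\rangle$. Therefore
$$U_k-U_{k-1}\le-\mu\langle g^k,\check x^k-x^*\rangle-\langle x^*,R^k\rangle.$$

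The subgradient inequality $\langle g^k,x^k-x^*\rangle\ge F(x^k)+\langle s,x^k\rangle$ yields
$$\langle g^k,\check x^k-x^*\rangle\ge F(x^k)+\langle s,\check x^k\rangle-\langle g^k-s,x^k-\check x^k\rangle.$$
By (16) and (17), each of $\mu\langle s,\check x^k\rangle$ and $\langle x^*,R^k\rangle$ is at least $(\mu\gamma-o(1))w_k$. By (14), (16) and (20),
$$\mu|\langle g^k-s,x^k-\check x^k\rangle|\le C\sqrt k\,\epsilon_k\big(\sqrt{U_k}+\sqrt{U_{k-1}}+\epsilon_k\big)\le\frac{U_k+U_{k-1}}k+C'k^2\epsilon_k^2.$$
Combining these estimates,
$$U_k-U_{k-1}\le-\mu F(x^k)-(2\mu\gamma-o(1))w_k+\frac{U_k+U_{k-1}}k+Ck^2\epsilon_k^2.$$

Since $L_k\to\infty$, inequality (19) shows that
$$\mu F(x^k)+(2\mu\gamma-o(1))w_k\ge\frac{2\mu\gamma-o(1)}{L_k}\,U_k-\mu\epsilon_k^2.$$
We arrive at
$$U_k\le\Big(1-\Big(\frac{2\gamma}\alpha-o(1)\Big)\sqrt{\frac\mu k}\Big)U_{k-1}+Ck^2\epsilon_k^2.$$

Let $B_k=\exp(-2\rho\sqrt{\mu k})$, so that $B_k/B_{k-1}=1-\rho\sqrt{\mu/k}+O(1/k)$. Because $\rho<2\gamma/\alpha$,
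$$U_k/B_k\le U_{k-1}/B_{k-1}+Ck^2\exp\big(-2(\alpha-\rho)\sqrt{\mu k}\big).$$
The last term is summable, since $\rho<\alpha$. Hence $U_k=O(B_k)$, and (20) gives the bound on $E_k$. Applying this bound with a slightly larger $\rho$ in (14) gives the bound on $\|g^k-s\|$. $\square$

## 5 A matching lower bound

Let $\mathbb V=\mathbb S^2$ be the algebra of real symmetric $2\times2$ matrices, and let $\gamma>0$. Define
$$f(x)=\begin{cases}\gamma x_{22}&\text{if }x_{11}+x_{22}=1\text{ and }x_{12}\ge x_{22},\\+\infty&\text{otherwise.}\end{cases}\tag{21}$$
The feasible point with $x_{12}=x_{22}=0.1$ is positive definite. The unique solution is $x^*=\operatorname{diag}(1,0)$, and (B1) holds with $s=\operatorname{diag}(0,\gamma)$. All subgradients have the form
$$s-\nu N+tI,\qquad\nu\ge0,\quad t\in\mathbb R,\qquad N=\begin{pmatrix}0&1/2\\1/2&-1\end{pmatrix}.$$
The span of $I$ and $N$ meets $\mathbb V_1=\mathbb Rs$ only at $0$. Hence (B3) holds by Lemma 4.1(c).

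We now allow any monotone change of the eigenvalues. It may be chosen with full knowledge of the problem and of the step at which the error will be measured.

**Proposition 5.1** *Let $f$ be given by (21), $\mu_k\equiv\mu$ and $\hat x^0=I$. Define $x^k$ by (5) and put $\hat x^k=\phi_k(x^k)$, where the functions $\phi_k:(0,\infty)\to(0,\infty)$ are nondecreasing. There is $\kappa>0$, depending only on $\mu\gamma$, such that the following hold for all $k\ge1$.*

**(a)** *For every choice of the $\phi_k$, $\ \|x^k-x^*\|\ge\kappa\exp(-\sqrt{2\gamma\mu k})$.*

**(b)** *If every $\phi_k$ is the identity, as in (2), then $\|x^k-x^*\|\ge\kappa/k$.*

**Proof.** Put $m=\mu\gamma$ and
$$u_k=(\ln x^k)_{11}-(\ln x^k)_{22},\qquad v_k=2(\ln x^k)_{12},\qquad u_0=v_0=0.$$
Applying $\phi_k$ multiplies the traceless part of $\ln x^k$ by a number $\theta_k\ge0$. With $\theta_0=1$, equation (6) gives
$$u_k=\theta_{k-1}u_{k-1}+m+\nu_k,\qquad v_k=\theta_{k-1}v_{k-1}+\nu_k,\qquad\nu_k\ge0.\tag{22}$$
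Hence $\tau_k:=v_k/u_k\in[0,1)$ for $k\ge1$.

Let $\ell_k=(u_k^2+v_k^2)^{1/2}$. Since $\operatorname{tr}x^k=1$,
$$(x^k_{11}-x^k_{22},\,2x^k_{12})=\tanh(\ell_k/2)\,(u_k,v_k)/\ell_k.$$
The constraint $x^k_{12}\ge x^k_{22}$ therefore reads $\tanh(\ell_k/2)(u_k+v_k)\ge\ell_k$. In particular $\tanh(\ell_k/2)\ge1/(1+\tau_k)$, and so $\tau_k>0$. We obtain
$$\ell_k\ge\ln(1/\tau_k),\qquad\|x^k-x^*\|\ge x^k_{12}\ge\frac{v_k}{2(u_k+v_k)}\ge\frac{\tau_k}4.\tag{23}$$
It also follows that
$$u_k=\ell_k(1+\tau_k^2)^{-1/2}\ge(1-\tau_k^2/2)\ln(1/\tau_k)\ge\ln(1/\tau_k)-1.$$

(a) For $k\ge2$, (22) gives $v_k-\tau_{k-1}(u_k-m)=\nu_k(1-\tau_{k-1})\ge0$. That is,
$$\tau_k\ge\tau_{k-1}(1-m/u_k).$$
Let $t_k=\max\{\ln(1/\tau_k)-1-m,\,0\}$. If $t_k>0$, then $u_k-m\ge t_k$, and
$$t_k-t_{k-1}\le\ln\frac{\tau_{k-1}}{\tau_k}\le\ln\frac{u_k}{u_k-m}\le\frac m{t_k}.$$
Hence $t_k^2-t_{k-1}^2\le2t_k(t_k-t_{k-1})\le2m$, and this also holds if $t_k=0$. So $t_k\le t_1+\sqrt{2mk}$. The first iterate depends only on $m$, and (23) gives the claim.

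(b) Here $\theta_k=1$. Thus $u_k=v_k+mk$ and $v_k\ge v_1>0$, so $\tau_k\ge v_1/(v_1+mk)$. Apply (23). $\square$

The example transfers to every nonpolyhedral symmetric cone. Its algebra contains a copy of $\mathbb S^2$ with unit $c_1+c_2$, where $c_1,c_2$ are orthogonal primitive idempotents. Place (21) on the translate of this copy by $e-c_1-c_2$, put $f=+\infty$ elsewhere, and start from $e$. The distance $H$ splits as a sum, so the $\mathbb S^2$ components of the iterates are unchanged.

## 6 The exponential multiplier method with a floor

Let $a_0,\dots,a_m\in\mathbb V$ and $b\in\mathbb R^m$, and put $A(y)=a_0-\sum_{i=1}^my_ia_i$. Consider the symmetric cone linear program and its dual,
$$\max\{b^Ty:A(y)\succeq0\},\qquad\min\{\langle a_0,x\rangle:\langle a_i,x\rangle=b_i\ (1\le i\le m),\ x\in\mathcal K\}.$$
The second problem is (1) with a polyhedral $f$. We assume that it has a solution and a feasible point in $\operatorname{int}\mathcal K$, and that $a_1,\dots,a_m$ are linearly independent.

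**Algorithm 6.1** *Given $\hat x^0=x^0\in\operatorname{int}\mathcal K$ and $\mu>0$, compute*
$$y^k=\operatorname*{argmin}_y\big\{-b^Ty+\mu^{-1}\operatorname{tr}\exp(\ln\hat x^{k-1}-\mu A(y))\big\},\qquad x^k=\exp(\ln\hat x^{k-1}-\mu A(y^k)).$$
*Obtain $\hat x^k$ from $x^k$ as in Algorithm 3.1, with the levels (9).*

At every point of $\operatorname{dom}f$ we have $\partial f(x)=\{A(y):y\in\mathbb R^m\}$. So the subgradient in (6) equals $A(y)$ for a unique $y$, and this $y$ is a stationary point of the strictly convex augmented Lagrangian. Algorithm 6.1 is therefore Algorithm 3.1 with $g^k=A(y^k)$; compare [5, Lemma 5.4]. The floor uses only the spectral decomposition already needed for the exponential.

Assumption (B1) now says that there are solutions $y^*$ and $z$ with $z+A(y^*)\in\operatorname{int}\mathcal K$, and then $s=A(y^*)$. We call the pair of problems *regular* if, in addition, $\mathcal X^*=\{x^*\}$, $p<r$, and $\operatorname{span}\{a_1,\dots,a_m\}\cap\mathbb V_1=\{0\}$. For semidefinite programs, the last condition is the nondegeneracy of [1].

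**Proposition 6.1** *Under the assumptions of this section, Algorithm 6.1 has the following properties.*

**(a)** *The multipliers $x^k$ converge to a solution $x^\infty$. Every accumulation point of $\tilde y^k=k^{-1}\sum_{j\le k}y^j$ is optimal.*

**(b)** *Under strict complementarity, $\|x^k-x^\infty\|=O(\exp(-\rho\sqrt k))$ for some $\rho>0$.*

**(c)** *If the pair is regular and $\gamma$ is the least positive eigenvalue of $A(y^*)$, then*
$$\|x^k-x^*\|+\|y^k-y^*\|=O\big(\exp(-\rho\sqrt{\mu k})\big)\quad\text{for every }0<\rho<\min\{\alpha,2\gamma/\alpha\}.$$

**Proof.** The first claim of (a) is Proposition 4.1. For the second we follow [5, Proposition 5.1]. Since $R^j\succeq0$, summing (6) gives $\mu kA(\tilde y^k)\succeq\ln x^0-\ln x^k$. Hence accumulation points of $\tilde y^k$ are feasible. By Lemma 3.2(a),
$$\mu(f(x^k)-b^Ty^k)=\mu\langle x^k,g^k\rangle=\operatorname{tr}(\hat x^{k-1}-x^k)-H(x^k,\hat x^{k-1})\to0.$$
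Thus $b^T\tilde y^k\to f_*$, and weak duality completes (a).

Parts (b) and (c) follow from Lemma 4.1 and Propositions 4.2 and 4.3, together with $\|y^k-y^*\|\le C\|g^k-s\|$. $\square$

For comparison, we show that slow convergence without a floor is not peculiar to (21). The dimension condition below ensures that $x^*$ lies on a curve of feasible points of the same rank.

**Proposition 6.2** *Let the pair be regular, with $m<\dim\mathbb V-\dim\mathbb V_1$. There is an affine hyperplane of $\mathbb V$ such that, whenever $\ln x^0$ lies outside it, the method without a floor ($\hat x^k=x^k$, fixed $\mu$) satisfies $\liminf_kk\|x^k-x^*\|>0$.*

**Proof.** The operators $\exp\mathcal L(v)$ are automorphisms of $\mathcal K$ and preserve rank. The map $v\mapsto\exp(\mathcal L(v))x^*$ has derivative $\mathcal L(x^*)$ at $0$, which is invertible on $\mathbb V_1^\perp$. By regularity, the functionals $\langle a_i,\cdot\rangle$, $1\le i\le m$, are independent on $\mathbb V_1^\perp$. The implicit function theorem gives a smooth curve $z(t)$ of feasible points of rank $p$, with $z(0)=x^*$ and $z'(0)\ne0$. Since $t=0$ is a minimizer, $f(z(t))-f_*=O(t^2)$.

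Choose a smooth $\phi$ that vanishes near $0$ and equals $t\ln t$ near the positive eigenvalues of $x^*$. Then
$$G(x)=\operatorname{tr}\phi(x)-\langle x,e+\ln x^0\rangle+\operatorname{tr}x^0$$
is continuously differentiable. For $x\in\mathcal K$ near $x^*$,
$$H(x,x^0)=G(x)+\sum_{i>p}\lambda_i(x)\ln\lambda_i(x).$$
The equation $\langle\nabla G(x^*),z'(0)\rangle=0$ defines a hyperplane in the variable $\ln x^0$. Suppose that $\ln x^0$ lies outside it.

Without a floor, $\ln x^0-\ln x^k=\mu kA(\tilde y^k)$. Hence $x^k$ minimizes $\Psi_k=\mu k(f-f_*)+H(\cdot,x^0)$. Evaluate $\Psi_k$ at $z(t)$, where $t$ is a small fixed multiple of $1/k$ with the sign that decreases $G$. This gives
$$\Psi_k(x^k)\le G(x^*)-\kappa/k$$
for some $\kappa>0$ and all large $k$.

On the other hand, $x^k\to x^*$ by [5, Proposition 4.3]. By (12) and the inequality $t\xi+\xi\ln\xi\ge-\exp(-t)$,
$$\Psi_k(x^k)\ge G(x^k)-r\exp(-\mu\gamma k).$$
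Thus $G(x^*)-G(x^k)\ge\kappa/(2k)$ for large $k$. The claim follows because $G$ is locally Lipschitz. $\square$

## 7 Conclusions and final remarks

Under (A1), (A2) and $\inf_k\mu_k>0$, an eigenvalue floor of arbitrarily small total size makes the whole entropy-like proximal sequence converge. For the problems and starting points of Proposition 6.2, it reduces the number of fixed-penalty multiplier steps needed for accuracy $\varepsilon$ from at least order $1/\varepsilon$ to $O(\ln^2(1/\varepsilon))$. Over the problems satisfying (B1) and (B3), the exponent $\sqrt{2\gamma\mu k}$ is the best that monotone changes of the eigenvalues can guarantee.

The rates are asymptotic, their constants depend on the problem and the starting point, and the subproblems are assumed to be solved exactly. The optimal exponent requires knowledge of $\gamma$, although every $\alpha>0$ gives an exponent of order $\sqrt k$. Proposition 4.1 makes no claim about the unmodified iteration (2).

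We have not determined the optimal constant when (B3) fails. We also leave open how much can be gained by corrections that rotate the Jordan frame, to which Proposition 5.1 does not apply.
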